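# Near-Optimal Dynamic Pricing for Tandem Queues: How Much of the Line Must the Provider Watch?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal pricing problem for a tandem line with finite buffers is a Markov decision process whose state space grows exponentially with the number of stations. We show that this curse of dimensionality disappears at any fixed accuracy. For every line, every load and every demand curve on a finite price set, a deterministic algorithm finds a policy earning a fraction $1-\varepsilon$ of the optimal dynamic gain. Its running time is $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a polynomial in the input length. The policy watches only the $O(\varepsilon^{-2}\log(1/\varepsilon))$ waiting places nearest the entrance, and the rest of the line enters through one number, its capacity. Watching $\Omega(1/\varepsilon)$ places is necessary in general. With a fixed margin of spare capacity, $O(\log(1/\varepsilon))$ places suffice and the scheme is fully polynomial. We also give an approximation scheme for pricing under a constraint on average congestion. The main step shows that any stationary policy can be made to sell at an almost constant pace, at a loss that is small uniformly over all lines.

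## 1. Introduction

A provider who sells passage through a series of stations faces a trade-off at every arrival. A sale brings revenue now, but the buyer may later cause blocking that reaches the entrance and turns away a better customer. The size of this risk depends on every queue in the line. With $J$ stations there are at least $2^J$ states, so exact dynamic programming is limited to short lines.

**Static pricing and its reach.** Suk and Wang (2017) avoid this computation by fixing the price. They assume $\lambda\sum_j 1/\mu_j<1$, where $\lambda$ is the arrival rate and $\mu_j$ are the service rates, and show that one price becomes optimal as the first buffer grows. A provider whose first buffer is small, or whose demand is heavy, still faces the dynamic problem.

We ask two questions about that problem.

- Can a policy within a factor $1-\varepsilon$ of optimal be computed in time polynomial in the number of stations?
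- How much of the line does such a policy have to observe?

### 1.1 Our Contributions

**A motivating example.** Take one station with service rate 1. Suppose price 1 attracts buyers at rate 10 and price 10 attracts them at rate 0.1. Either fixed price earns at most 1. Quoting price 1 with probability $1/11$, and price 10 otherwise, earns $\frac{20}{11}\cdot\frac{B_1+1}{B_1+2}$, where $B_1$ is the buffer size. So under heavy demand even a very large buffer does not make a fixed price nearly optimal.

**Summary of main contributions.**

1. We give a deterministic efficient polynomial-time approximation scheme for the dynamic pricing problem. It needs no condition on the number of stations, the buffers, the load or the shape of demand (Theorem 1).
2. The policy observes a part of the line whose size depends only on $\varepsilon$. The worst-case relative loss from observing only $m$ places lies between $\Omega(1/m)$ and $O(\sqrt{\log m/m})$ (Theorems 1 and 3).
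3. With spare capacity, the loss decays exponentially in $m$. This gives a fully polynomial scheme at every fixed utilization allowed by Suk and Wang, whatever the size of the first buffer (Theorem 2).
4. We give a randomized polynomial-time approximation scheme for maximizing the gain subject to a bound on the mean number of customers in the line (Theorem 4).

### 1.2 Literature Review

**Control of queues in series.** Monotonicity of optimal controls was established by Ghoneim and Stidham (1985), Weber and Stidham (1987) and Veatch and Wein (1992). Wang et al. (2019) study the structure of optimal prices with finite buffers. We use the supermodularity method of this literature, which by itself does not shrink the state space. Recent computational approaches to large networks use diffusion models (Ata et al. 2026). Exact control of general queueing networks is intractable (Papadimitriou and Tsitsiklis 1999).

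**Guarantees for static prices.** Constant-factor guarantees are known for reusable resources (Besbes et al. 2022), single-station queues (Bergquist and Elmachtoub 2023) and vehicle-sharing networks (Elmachtoub and Shi 2026). In these results the factor is fixed by the system and cannot be improved by further computation.

**Approximation schemes for stochastic control.** Halman et al. (2014) and Chen et al. (2014) treat states of fixed dimension, and Cetin et al. (2025) treat finite-horizon online packing. The closest work in method is Anari et al. (2019), on laminar Bayesian selection. They enforce small capacity constraints exactly and large ones in expectation, and they obtain concentration from the structure of an optimal policy. We borrow that division. Here, however, the constraints are random, overlap arbitrarily in time and extend over an infinite horizon.

**Positioning.** To our knowledge, no approximation scheme was known for pricing a tandem line with an unbounded number of stations. The new ingredient is Proposition 2, which converts an arbitrary stationary policy into one with evenly paced sales. Two further tools are adapted from elsewhere. Lemma 3 is an exponential-moment version of a variance bound of Aldous (2016). Proposition 3 applies a skeleton argument from percolation theory (see Alexander 1993) to the path representation of a blocking line (see Martin 2002).

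### 1.3 Outline of This Paper

Section 2 sets up the model and Section 3 states the results. Section 4 derives Theorem 1 from three propositions, and Section 5 concludes. The Supporting Proofs establish the propositions and the remaining theorems.

## 2. System Description and MDP Formulation

### 2.1 Notation

Vectors are ordered coordinatewise. We write $\mathbf e_j$ for a unit vector and $\mathbf 1$ for the all-ones vector. All data are rational and encoded in binary, and $\mathrm{poly}$ denotes a fixed polynomial in their total length. Constants in $O(\cdot)$ are absolute, and $0<\varepsilon\le 1/2$.

### 2.2 The Tandem Queueing System

**Stations.** Station $j\in\{1,\dots,J\}$ has one first-come, first-served exponential server of rate $\mu_j>0$. It holds $s_j\le K_j:=B_j+1$ customers. Blocking is of communication type: a station works exactly when it is nonempty and its successor, if any, is not full. The line starts empty.

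Put $P_j=K_1+\dots+K_j$ and $P_0=0$. Station $j$ owns *places* $P_{j-1}+1,\dots,P_j$, and its customers occupy the last $s_j$ of them.

**Arrivals.** Customers arrive in a Poisson process of rate $\lambda$, with independent reservation prices of distribution $F$. Prices come from a finite set $\mathcal A\subset(0,\infty)$ with largest element $\bar a$. An arrival willing to pay the quoted price is a *request*. At price $a$, requests occur at rate $\lambda_a=\lambda(1-F(a-))>0$. A request is admitted, and pays, unless $s_1=K_1$. In that case we call the entrance *blocked*.

**Construction.** Give each station an independent Poisson clock of rate $\mu_j$. Let $N_0$ count admissions and $N_j$ count completions at station $j$, so that $s_j=N_{j-1}-N_j$. A ring of clock $j$, or a request if $j=0$, applies the map

$$
\Phi_j:\quad N_j\longmapsto \min\{N_j+1,\ N_{j-1},\ N_{j+1}+K_{j+1}\}. \tag{1}
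$$

Terms with an index outside $\{0,\dots,J\}$ are omitted, and the other coordinates are unchanged.

### 2.3 Policies and Performance Metric

A policy may use the past and may randomize. Its *gain* $g^\pi$ is the lower limit of expected revenue per unit time. The optimal gain $g^*$ over all policies is attained by a deterministic stationary policy (Puterman 1994).

We also use an auxiliary action, *closing*, which produces no requests. It is available to the provider only in Theorem 4. In the other results we remove it by quoting $\bar a$ instead.

**Definition 1 (Local policy).** A policy is *$m$-local* if it uses only the history of its own quotes and sales, the occupancy history of places $1,\dots,m$, and private randomness.

**Definition 2 (Capacity).** The *saturated line* has an unlimited supply at station 1, that is, $N_0=\infty$. Start it at time $u$ with stations $2,\dots,J$ empty, and let $S_j(u,t)$ count its completions at station $j$ up to time $t$. For $u=0$, let $D(k,j)$ be the time of the $k$th completion at station $j$. The *capacity* is $\mu^*=\lim_k k/\mathbb E D(k,j)$.

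The limit does not depend on $j$. No policy admits customers at a long-run rate above $\mu^*$, and $(\sum_j1/\mu_j)^{-1}\le\mu^*\le\min_j\mu_j$.

## 3. Main Results

### 3.1 Paced Policies

The *$m$-front* consists of stations $1,\dots,I$, where $I=\max\{j\ge 0:P_j<m\}$, with station $I$ never blocked. It has at most $2^m$ states. If $I=0$, it has no stations and admits every request.

Fix $\delta\le1/7$ with $1/\delta$ an integer. Let $\sigma$ be the least positive integer with $\delta\sigma\ge2400\ln(\sigma/\delta)$, and put

$$
T=\sigma/\delta,\qquad L=T+4\sigma,\qquad m=T+\sigma .
$$

Then $m=O(\delta^{-2}\log(1/\delta))$, $L\le2T$, and

$$
e^{-\sigma^2/(800T)}\le T^{-3}. \tag{2}
$$

**Definition 3 (Paced policy).** For $\theta>0$, the policy $\pi_\theta$ operates as follows.

1. It runs a private Poisson clock of rate $\theta$, whose rings are called *ticks*. Every $L$ ticks form a *cycle*.
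2. It keeps a *replica* of the $m$-front, driven by the same requests and service clocks as the line. The replica is emptied at the start of each cycle.
3. Let $k$ and $n$ count the ticks and requests so far in the cycle. Once $k=T$ or $|n-k|=\sigma$, the policy closes for the rest of the cycle. It also closes while the replica's entrance is blocked.
4. At all other times it chooses a price, or closes, so as to maximize the expected total price of the requests in the cycle.

Let $V_\theta$ denote the maximum in item 4.

The choice in item 4 is a dynamic program with state $(k,n,\text{replica})$. It has $2^{O(m)}$ states, and no state can recur, so backward induction solves it.

The policy is $m$-local. While a real station $j\le I$ is working, its rings are visible in the first $m$ places. While it is not working, the provider generates its rings privately. Requests are generated privately in the same way while the real entrance is blocked. By memorylessness, this reproduces the construction of Section 2.2.

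### 3.2 Near-Optimality of Local Policies

**Theorem 1.** *For every instance, a deterministic algorithm computes an $m$-local policy $\pi$ with*

$$
g^\pi\ge(1-\varepsilon)g^*,\qquad m=O\big(\varepsilon^{-2}\log(1/\varepsilon)\big).
$$

*The algorithm runs in time $2^{O(m)}\mathrm{poly}$, and the policy has $2^{O(m)}$ internal states.*

*Proof.* See Section 4.

Let $a_*$ maximize $a\lambda_a$ over $\mathcal A$.

**Theorem 2.** *Suppose $\lambda_{a_*}\le(1-\gamma)\mu^*$ for a given $\gamma\in(0,1)$. Then Theorem 1 holds with $m=O(\gamma^{-2}\log(1/(\gamma\varepsilon)))$. For fixed $\gamma$, the running time is polynomial in $1/\varepsilon$ and the input length.*

*Proof.* See Section EC.5.

If $\rho=\lambda\sum_j1/\mu_j<1$, we may take $\gamma=1-\rho$. When $K_1\ge m$, the policy of Theorem 2 is the static price $a_*$. This recovers the exponential convergence of Suk and Wang (2017) under a weaker load condition.

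**Theorem 3.** *There is $c>0$ such that, for every sufficiently large $m$, some instance with two prices has $g^\pi\le(1-c/m)g^*$ for all $m$-local policies $\pi$.*

*Proof.* See Section EC.6.

**Insights.** Congestion near the entrance calls for state-dependent prices. Congestion farther downstream can be handled almost optimally by keeping the pace of sales below capacity, without locating or observing the bottleneck. Theorem 3 shows that the logarithmic observation window of Theorem 2 cannot be achieved at all loads.

### 3.3 Pricing Under a Congestion Constraint

The *congestion* of a policy is the upper limit of the expected time-average number of customers in the line. Allow closing, and let $g^*(Q)$ be the largest gain among policies with congestion at most $Q>0$.

**Theorem 4.** *A randomized algorithm returns, with probability at least $3/4$, a policy with congestion at most $Q$ and gain at least $(1-\varepsilon)g^*(Q)$. It runs in time $(J+1)^{O(\varepsilon^{-3}\log(1/\varepsilon))}\mathrm{poly}$.*

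*Proof.* See Section EC.7.

## 4. Proof of Near-Optimality of Paced Policies

The replica earns $\theta V_\theta/L$ per unit time. The first proposition says that the real line collects almost all of this revenue.

**Proposition 1.** *If $\theta\le\mu^*$, then $g^{\pi_\theta}\ge(1-\delta)\,\theta V_\theta/L$.*

The reason is that a request accepted by the replica can be lost only through interference from earlier cycles. The pauses make this very unlikely. Section EC.2 gives the proof.

The second proposition says that pacing costs little.

**Proposition 2.** *Consider a stationary policy for the line, possibly randomized and possibly using closing. Let it have gain $g$ and admission rate $\theta^\circ>0$. If $(1-\delta/4)\theta^\circ\le\theta\le\theta^\circ$, then $\theta V_\theta/L\ge(1-6\delta)g$.*

The difficulty is that the given policy may mix arbitrarily slowly, so its sales over $T$ ticks need not be concentrated. We therefore impose the pace only in expectation and optimize again. The new policy turns out to be monotone, and monotonicity forces concentration. Section EC.3 gives the proof.

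The third proposition lets us compute the capacity. Let $\mu^{(h)}$ be the smallest capacity among the sublines $j,\dots,j'$ with $P_{j'}-P_j\le3h$, each operated in isolation.

**Proposition 3.** *For every integer $h\ge16$, we have $\mu^*\le\mu^{(h)}\le\big(1+5\sqrt{\ln h/h}\big)\mu^*$.*

Section EC.4 gives the proof.

**Proof of Theorem 1.** Take $\delta=1/\lceil7/\varepsilon\rceil$. Choose $h=O(m)$ with $5\sqrt{\ln h/h}\le\delta/4$. The definition of $\mu^{(h)}$ involves at most $J(3h+1)$ sublines, each with at most $2^{3h}$ states. Solving their balance equations gives $\hat\mu=\mu^{(h)}/(1+\delta/4)$. By Proposition 3,

$$
(1-\delta/4)\mu^*\le\hat\mu\le\mu^* .
$$

Let $\underline\theta=(1/\lambda_{\bar a}+\sum_j1/\mu_j)^{-1}$. Selling at price $\bar a$ only when the line is empty earns $\bar a\underline\theta$. By Lemma 1(c) below, $g^*\ge\bar a\underline\theta$. So the admission rate $\theta^\circ$ of an optimal stationary policy lies in $[\underline\theta,\mu^*]$.

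Compute $V_\theta$ for $\theta=\hat\mu(1-\delta/4)^l$, $l=0,1,\dots$, ending with the first value below $\underline\theta$. Select the value that maximizes $\theta V_\theta$. Some grid point lies in $[(1-\delta/4)\theta^\circ,\theta^\circ]$, so Propositions 1 and 2 give

$$
g^{\pi_\theta}\ge(1-\delta)(1-6\delta)g^*\ge(1-\varepsilon)g^* .
$$

Whenever $\pi_\theta$ closes, quote $\bar a$ instead, and do not record the resulting requests in the replica or in $n$. By Lemma 1(c), the revenue does not fall.

The number of grid points and their bit lengths are polynomial in $1/\delta$ and the input length. The values computed by backward induction solve rational linear systems of size $2^{O(m)}$. Exact arithmetic therefore takes time $2^{O(m)}\mathrm{poly}$. ∎

## 5. Concluding Comments

At any fixed accuracy, dynamic pricing of a tandem line reduces to a dynamic program for a bounded part of the line and a calculation of capacity. The number of stations affects only the polynomial factor in the running time.

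These are complexity results. The constants are large and have not been optimized, and we make no claim about numerical performance. Two questions remain open. One is whether a fully polynomial scheme exists at all loads. The other is whether the worst-case loss of $m$-local policies is of order $1/m$, up to logarithmic factors.

# Supporting Proofs

## EC.1. Comparison and Concentration Lemmas

The first two lemmas use the standard min-plus structure of (1); see Baccelli et al. (1992).

**Lemma 1.** *Let two copies of the line share their service clocks. Suppose the second, marked by primes, receives every request that the first receives.*

*(a) If $N\le N'$ initially, then $N\le N'$ at all times.*

*(b) If $s\le s'$ initially, then $s\le s'$ at all times. This also holds on stations $1,\dots,I$ when the first system is an $m$-front.*

*(c) If both start empty and the additional requests carry price $\bar a$, then the second earns at least as much as the first up to every time.*

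*Proof.* Part (a) holds because each $\Phi_j$ preserves order and $\Phi_0N\ge N$.

For (b), suppose a customer moves only in the first system. Then the destination is full in the second, so the order is preserved. Suppose a service completes at station $j$ only in the second system. Then station $j$ of the first is unblocked, hence empty, and the order is again preserved. Additional admissions to the second system also preserve it.

For (c), part (b) shows that every common request admitted by the second system is admitted by the first. By (a), the second has at least as many admissions in total. So its additional admissions are at least as numerous as the common requests it misses, and each pays the highest price. ∎

Let $A[u,t]$ count the requests in $[u,t]$.

**Lemma 2.** *(a) For a line that starts empty and every $j\ge1$,*

$$
N_j(t)=\min\Big\{N_0(t),\ \min_u\big[N_0(u-)+S_j(u,t)\big]\Big\}, \tag{3}
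$$

*where $u$ ranges over admission epochs up to $t$.*

*(b) Let an $m$-front start empty at time $t_0$, share the line's clocks and requests from then on, and admit all those requests. Suppose that at time $t\ge t_0$ the line's entrance is blocked and the front's is not. Then some request epoch $u\le t$ satisfies*

$$
A[u,t]\ge K_1+S_1(u,t),
$$

*and either $u<t_0$ or $A[u,t]\ge m$.*

*Proof.* (a) An admission leaves the right side of (3) unchanged. For $j\ge1$, the map $\Phi_j$ commutes with coordinatewise minima and with the addition of constants, and it fixes constant vectors. So both sides of (3) obey the same recursion.

(b) Since $N_0(t)=N_1(t)+K_1$, formula (3) gives an admission epoch $u$ with $N_0(t)-N_0(u-)=K_1+S_1(u,t)$. This proves the displayed inequality. If $I=0$, then $K_1\ge m$ and we are done.

Otherwise suppose $u\ge t_0$, and let $S'_j$ refer to the saturated front. Applying (3) to the front gives $A[u,t]<K_1+S_1'(u,t)$. Hence $S_1(u,t)\ne S_1'(u,t)$.

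Now consider $Y_j=\min\{P_j+S_j,m\}$, with $Y_0=m$. A ring of clock $j$ replaces $Y_j$ by

$$
\min\{m,\ Y_j+1,\ Y_{j-1}+K_j,\ Y_{j+1}\}.
$$

If $I<J$, then $Y_{I+1}=m$ at all times. Thus $Y_1,\dots,Y_I$ are the same for the line and the front. Since $S_1\ne S_1'$, we must have $K_1+S_1(u,t)\ge m$. ∎

Call a nonnegative random variable $X$ *$\theta$-regular* if

$$
\mathbb E e^{y\theta X}\le(1-y)^{-\theta\mathbb EX}\qquad\text{for all }y<1 .
$$

**Lemma 3.** *(a) Let $X$ be a hitting time of a finite continuous-time Markov chain, with $\phi(z)=\mathbb E_zX<\infty$. If every transition up to time $X$ lowers $\phi$ by an amount in $[0,1/\theta]$, then $X$ is $\theta$-regular.*

*(b) If $X$ is $\theta$-regular, $x>0$ and $w\ge\max\{x,\theta\mathbb EX\}$, then*

$$
\mathbb P(\theta|X-\mathbb EX|\ge x)\le2e^{-x^2/(4w)}.
$$

*(c) Let $X$ be $\theta$-regular, and let $\Gamma$ be an independent sum of $d\ge 1$ independent exponentials of rate $\theta$. If $x\ge0$ and $\theta\mathbb EX\le d-x$, then $\mathbb P(X\ge\Gamma)\le e^{-x^2/(4d)}$.*

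*Proof.* (a) At a nonterminal state, let $q_i$ be the transition rates and $\Delta_i$ the corresponding decreases of $\phi$. First-step analysis gives

$$
\sum_iq_i\Delta_i=1. \tag{4}
$$

Put $\kappa=-\ln(1-y)$. By concavity, $1-e^{-\kappa v}\ge yv$ for $v\in[0,1]$. Therefore $\sum_iq_i(1-e^{-\kappa\theta\Delta_i})\ge y\theta$. So $\exp\{y\theta t+\kappa\theta\phi(Z_t)\}$, stopped at $X$, is a nonnegative supermartingale. Fatou's lemma gives the claim.

(b) Use $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$, and apply Markov's inequality with $y=\pm x/(2w)$.

(c) With $y=x/(2d)\le1/2$, the probability is at most

$$
(1-y)^{-(d-x)}(1+y)^{-d}=(1-y^2)^{-d}(1-y)^{2yd}\le e^{d(y^2+y^4-2y^2-y^3)}\le e^{-dy^2}.\qquad\blacksquare
$$

Consider a finite acyclic graph with independent vertex weights, each either zero or exponential with rate at least $\theta$. Its maximum path weight is $\theta$-regular. To see this, view the vertices as tasks and take the set of completed tasks as the state. Completing a task cannot raise the expected remaining time, and (4) then gives $\Delta_i\le1/q_i\le1/\theta$.

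Attaching service times $\omega(k,j)$ to customers gives the usual recursion

$$
D(k,j)=\omega(k,j)+\max\{D(k,j-1),\,D(k-1,j),\,D(k-K_{j+1},j+1)\}, \tag{5}
$$

where out-of-range terms are zero. Hence $D(k,j)$ is $\theta$-regular for every $\theta\le\mu^*$. Moreover,

$$
\mathbb ED(k,1)\le k/\mu^*. \tag{6}
$$

Indeed, start the saturated line from its stationary law just after a completion at station 1. The next $k$ such completions take mean time $k/\mu^*$. By Lemma 1(a), starting with empty downstream stations is at least as fast.

## EC.2. Proof of Proposition 1

**A bound on revenue.** Call requests and ticks *events*. Quoting $a$ until the first event of a cycle, and then closing, earns $a\lambda_a/(\lambda_a+\theta)$. Hence

$$
a\lambda_a\le(\lambda_a+\theta)V_\theta\qquad(a\in\mathcal A). \tag{7}
$$

It follows that, under any policy, the conditional expected total price of the requests between two stopping times is at most $V_\theta$ times the conditional expected number of events between them.

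**A bound on requests.** Let $\tau_i$ be the time of the $i$th tick, with $\tau_0=0$. Take $t\in[\tau_i,\tau_{i+1})$ and a request epoch $u\le t$ that lies $c\ge0$ cycles earlier. The number of ticks in $(u,t]$ is $e=cL+k(t)-k(u)$. Put $d=\max\{e-1,0\}$.

Each cycle has fewer than $T+\sigma$ requests. Also $n(u-)\ge k(u)-\sigma+1$ and $n(t)\le k(t)+\sigma$. Thus $A[u,t]\le c(T+\sigma)+k(t)-k(u)+2\sigma-1$. Together with Lemma 1(a), this gives

$$
A[u,t]\le d+2\sigma-3c\sigma,\qquad d\le(c+1)L,\qquad S_j(u,t)\ge S_j(\tau_{i-d},\tau_i). \tag{8}
$$

**Lost requests.** Suppose the line's entrance is blocked at time $t$ and the replica's is not. A cycle has fewer than $m$ requests, so the epoch $u$ in Lemma 2(b) has $c\ge1$. By (8), the following event occurs:

$$
E_i=\bigcup_{c\ge1}\ \bigcup_{1\le d\le\min\{i,\,2cL\}}\big\{S_1(\tau_{i-d},\tau_i)<d-c\sigma\big\}.
$$

Ticks are independent of the service clocks. By (6), Lemma 3(c) applies to $D(d-c\sigma,1)$ with $x=c\sigma$ whenever $d>c\sigma$. The other sets in the union are empty. Using $L\le2T$ and (2),

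$$
\mathbb P(E_i)\le\sum_{c\ge1}2cL\,e^{-c\sigma^2/(8L)}\le4T\sum_{c\ge1}cT^{-150c}\le T^{-3}.
$$

The event $E_i$ is determined by time $\tau_i$, and $(\tau_i,\tau_{i+1}]$ contains at most $2\sigma+1$ events. By (7), the expected revenue lost in any cycle is at most

$$
T\cdot T^{-3}(2\sigma+1)V_\theta\le\delta V_\theta .
$$

Revenue per cycle is bounded, and cycle lengths are independent and identically distributed with mean $L/\theta$. The proposition follows. ∎

## EC.3. Proof of Proposition 2

Put $\nu=\theta+\theta^\circ$ and $M=2(T-\sigma)$. We study an auxiliary problem in which the replica starts empty and runs until the $M$th event, with no restriction on $n-k$.

Let $\bar\lambda=\max_a\lambda_a$. Let $r:[0,\bar\lambda]\to\mathbb R$ be the upper concave envelope of the points $(0,0)$ and $(\lambda_a,a\lambda_a)$. By randomizing quotes we can obtain any request rate $x\in[0,\bar\lambda]$ with revenue rate $r(x)$, and no randomization does better.

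If $N$ is the replica's count vector and $k$ is the number of ticks, we use the state

$$
Z=N+k\mathbf 1\ \in\ \mathcal Z:=\{Z\in\mathbb Z^{I+1}:Z_0\ge0,\ 0\le Z_{j-1}-Z_j\le K_j\text{ for }1\le j\le I\}.
$$

The set $\mathcal Z$ is a lattice. The coordinate $Z_0=n+k$ counts events. Requests and services act through the maps $\Phi_j$, and a tick adds $\mathbf 1$.

A *rule* assigns a request rate $x(Z)\in[0,\bar\lambda]$ to each state with $Z_0<M$, with $x(Z)=0$ when the entrance is blocked. It is *monotone* if $x(Z)\le x(Z')$ whenever $Z\le Z'$ and $Z_0=Z'_0$.

Let $R(x)$ be the expected revenue of rule $x$, and let $t_i(x)$ be its expected time spent with $Z_0=i$. The ticks bound the expected duration by $M/\theta$. So $R$ and the $t_i$ are continuous on the compact set of rules.

We will find a monotone rule with

$$
R(x)\ge gM/\nu,\qquad t_i(x)=1/\nu\quad(0\le i<M). \tag{9}
$$

### EC.3.1. A History-Dependent Policy Satisfying (9)

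Run the given stationary policy on a full line, together with independent ticks. Admissions and ticks jointly occur at long-run rate $\nu$. The states just after these epochs form a finite Markov chain, which we start in its stationary law. Each interval between epochs then has mean length $1/\nu$ and mean revenue $g/\nu$.

Feed the admissions of this line to an initially empty replica with the same clocks. By Lemma 1(b), the replica admits all of them. This defines a randomized, history-dependent policy for the replica with the revenue and mean times required in (9).

### EC.3.2. Lagrangian Optima Are Monotone

For $\eta>0$ and $c\in\mathbb R^M$, maximize the expected integral of

$$
r(x)-\eta x^2-c_{Z_0}
$$

until $Z_0=M$. Let $W$ be the value function. Set $c_i=0$ for $i\ge M$.

Let $v$ be the decreasing derivative of $r(x)-\eta x^2$, defined almost everywhere, and put $\Lambda=\bar\lambda+\theta+\sum_{j\le I}\mu_j$. After uniformization, $W$ is the limit of the iterates, starting from zero, of the operator $\mathcal T$ defined by

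$$
\begin{aligned}
\Lambda\,\mathcal TW(Z)={}&-c_{Z_0}+\theta W(Z+\mathbf 1)+\sum_{j=1}^I\mu_jW(\Phi_jZ)\\
&+\int_0^{\bar\lambda}\max_{Y\in\{Z,\Phi_0Z\}}\Big[W(Y)+v(y)\big(Y_0\wedge M-Z_0\wedge M\big)\Big]dy .
\end{aligned}
$$

The iterates converge because the ticks force termination uniformly over policies.

We claim that $\mathcal T$ preserves the class of functions that are supermodular on $\mathcal Z$ and nondecreasing in $(Z_1,\dots,Z_I)$ for fixed $Z_0$.

Monotonicity is preserved for two reasons. The tick and service maps preserve order and preserve equality of the zeroth coordinates. Also, raising $Z_1$ cannot block the entrance.

For supermodularity, the first two terms are immediate. For $j\ge1$, monotonicity gives $W(\Phi_jZ)=\max\{W(Z),W(\Phi_jZ)\}$. Thus each service term, and the integrand, is a maximum over $Y$ of a supermodular function on the sublattice

$$
\{(Z,Y)\in\mathcal Z^2:\ Z_j\le Y_j\le Z_j+1,\ \ Y_i=Z_i\text{ for }i\ne j\},
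$$

with $j=0$ for the integrand. Maximizing a supermodular function over the sections of a sublattice preserves supermodularity (Topkis 1998, Theorem 2.7.6). This proves the claim, and $W$ belongs to the class.

When the entrance is not blocked, the optimal rate $x_c(Z)$ is the unique maximizer of

$$
r(x)-\eta x^2+x\,[W(Z+\mathbf e_0)-W(Z)].
$$

By supermodularity, the bracket is nondecreasing in $(Z_1,\dots,Z_I)$. So $x_c$ is monotone. It is continuous in $c$ by strict concavity. By the Bellman equation, it is optimal among all randomized, history-dependent policies.

### EC.3.3. Choosing the Multipliers

Let $\Psi(c)=W(0)+\sum_ic_i/\nu$. This function is convex. It has the subgradient $(1/\nu-t_i(x_c))_i$, which is continuous in $c$, so $\Psi$ is differentiable. The policy of Section EC.3.1 shows that

$$
\Psi(c)\ge gM/\nu-\eta\bar\lambda^2M/\theta\qquad\text{for all }c .
$$

Hence $\Psi(c)+\eta\|c\|^2/2$ has a minimizer. At that point,

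$$
t_i(x_c)-1/\nu=\eta c_i\qquad(0\le i<M).
$$

Substituting this identity gives $\Psi(c)\le R(x_c)-\eta\|c\|^2$, and therefore

$$
R(x_c)\ge gM/\nu-\eta\bar\lambda^2M/\theta+\eta\|c\|^2 .
$$

Since $R$ is bounded, $\eta\|c\|^2$ stays bounded as $\eta\downarrow0$, and so $\eta c\to0$. Any limit point $x$ of the rules $x_c$ is monotone and satisfies (9).

### EC.3.4. A Monotone Rule Keeps Pace

Use this rule $x$. For $1\le i\le M$, let $U_i$ be the first time that $Z_0\ge i$. By (9), $\mathbb EU_i=i/\nu$.

Couple two copies started from $Z\le Z'$, using the same ticks and service clocks. Generate their requests by thinning one Poisson process with common uniform marks. When the zeroth coordinates agree, a request in the lower copy is also a request in the upper copy, because $x$ is monotone. So the order is preserved, and $\phi(Z)=\mathbb E_ZU_i$ is nonincreasing in $Z$.

Every transition from $Z$ leads to a state between $Z$ and $Z+\mathbf 1$. It therefore lowers $\phi$ by an amount between 0 and $\phi(Z)-\phi(Z+\mathbf 1)$. Ticks have rate $\theta$, so (4) bounds this last difference by $1/\theta$. This is the reason for counting ticks in the state. By Lemma 3(a), $U_i$ is $\theta$-regular, and so is each tick time $\tau_k$.

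Apply Lemma 3(b) with deviation $\sigma/10$ and $w=2T$. By (2), outside an event of probability at most $8T^{-2}$,

$$
|\theta U_i-\theta i/\nu|\le\sigma/10\quad(i\le M),\qquad|\theta\tau_k-k|\le\sigma/10\quad(k\le M+1).
$$

Suppose these inequalities hold. At time $U_i$ the tick count $k$ satisfies $\tau_k\le U_i<\tau_{k+1}$, so $|k-\theta i/\nu|\le\sigma/5+1$. Since $n=i-k$,

$$
|n-k|\le i\,\frac{\theta^\circ-\theta}{\nu}+\frac{2\sigma}5+2\le\frac\sigma2+\frac{2\sigma}5+2<\sigma .
$$

Now follow $x$ until $n+k=M$ or $|n-k|=\sigma$, and then close. Up to that time $k\le(M+\sigma)/2<T$, so this strategy is allowed in Definition 3. It stops before the $M$th event with probability at most $8T^{-2}$. In that case, by (7), it forgoes conditional expected revenue at most $MV_\theta$. Hence

$$
(1+16/T)V_\theta\ge gM/\nu .
$$

Finally, $16/T\le\delta/2$ and $2\theta/\nu\ge1-\delta/4$. Therefore

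$$
\frac{\theta V_\theta}{L}\ge\frac{(1-\delta)(1-\delta/4)}{(1+4\delta)(1+\delta/2)}\,g\ge(1-6\delta)g.\qquad\blacksquare
$$

## EC.4. Proof of Proposition 3

By (5), removing stations cannot lower the capacity, so $\mu^*\le\mu^{(h)}$. Rescale time so that $\mu^{(h)}=1$. Then $\mu_j\ge1$ for all $j$.

**Paths.** Put station $j$ at position $P_j-P_1$. Give vertex $(k,p)$ the weight $\omega(k,j)$ if station $j$ is at position $p$, and weight zero otherwise. Within positions $0,\dots,P_J-P_1$, allow steps from $(k,p)$ to $(k,p+1)$, $(k+1,p)$ and $(k+1,p-1)$.

Every step in (5) can be realized by these steps. Conversely, any passage through zero-weight positions is dominated by a sequence of steps in (5). So $D(n,1)$ is the maximum weight of a path from $(1,0)$ to $(n,0)$.

In the same way, paths confined to an interval of positions of length $3h$ are dominated by paths of the subline in that interval. Over $n$ customers, their maximum weight has mean at most $n+o(n)$.

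**Skeletons.** Follow a path from $(1,0)$ to $(n,0)$. Cut it whenever it reaches a multiple of $h$ different from the last multiple visited. Each piece except the last runs from some position $lh$ to $(l\pm1)h$, within $[(l-1)h,(l+1)h]$. The last piece, possibly trivial, runs from 0 to 0 within $[0,h]$. Call the list of cut vertices the *skeleton*.

A descending piece advances the customer index by at least $h$. Ascending and descending pieces across each interval $[lh,(l+1)h]$ are equal in number. So there are at most $q=\lfloor2n/h\rfloor+1$ pieces, and the number of skeletons is at most

$$
q\,2^q\binom{n+q}{q}\le q\,\big(e(h+2)\big)^q\le q\,h^{2q}.
$$

**One skeleton.** Fix a skeleton. Let $X_b$ be the largest weight of a path that joins the endpoints of piece $b$ within its interval, excluding the final vertex. The graph is acyclic, so different pieces use disjoint sets of vertices. Thus the $X_b$ are independent, and each is 1-regular.

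Pair an ascending piece with a descending piece across the same interval. Let them advance the customer index by $d$ and $d'$. Concatenating many translates of the pair produces paths within an interval of length $3h$. Hence $\mathbb EX_b+\mathbb EX_{b'}\le d+d'$. The last piece can be concatenated with itself in the same way. Summing gives $\sum_b\mathbb EX_b\le n$. So for $0<y\le1/2$,

$$
\mathbb E\exp\Big(y\sum_bX_b\Big)\le e^{(y+y^2)n}.
$$

**All skeletons.** Sum this bound over skeletons and apply Jensen's inequality. Adding the mean weight of the final vertex gives

$$
\mathbb ED(n,1)\le1+(1+y)n+y^{-1}\ln\big(q\,h^{2q}\big).
$$

Divide by $n$, let $n\to\infty$, and take $y=\sqrt{\ln h/h}$. The result is $1/\mu^*\le1+5\sqrt{\ln h/h}$. ∎

## EC.5. Proof of Theorem 2

In this section $m$ is a free parameter, and $\theta=\lambda_{a_*}$. Let $g'$ be the optimal gain of the $m$-front when it may quote prices $a\ge a_*$ or close.

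We first show $g'\ge g^*$. Simulate an optimal policy on a full line that shares its clocks with the front. Close the front when the simulated entrance is blocked. Otherwise quote $\max\{a,a_*\}$, where $a$ is the simulated price. By Lemma 1(b), the front admits all its requests. By the choice of $a_*$, its revenue rate is at least the simulated one.

Also, selling at $a_*$ only when the front is empty gives $g'\ge a_*\theta/m$, because $I<m$ and $\mu_j\ge\theta$.

Compute an optimal stationary policy for the front by linear programming, closing when its entrance is blocked. Run it on a replica that is never emptied, and quote the replica's prices to the real customers. All requests belong to the rate-$\theta$ Poisson stream of customers willing to pay $a_*$.

Suppose that at time $t$ the real entrance is blocked and the replica's is not. Let the epoch $u$ from Lemma 2(b) be the $d$th most recent point of that stream. Then $d\ge A[u,t]\ge m$ and $S_1(u,t)<d$. Extend the stream to negative times. By (6) and Lemma 3(c) with $x=\gamma d$, the probability of this event is at most

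$$
\sum_{d\ge m}e^{-\gamma^2d/4}\le5\gamma^{-2}e^{-\gamma^2m/4}.
$$

Requests generate revenue at rate at most $a_*\theta\le mg'$. So the real gain is at least

$$
\big(1-5m\gamma^{-2}e^{-\gamma^2m/4}\big)g'.
$$

This is at least $(1-\varepsilon)g^*$ for a suitable $m=O(\gamma^{-2}\log(1/(\gamma\varepsilon)))$. Lemma 1(c) removes closing. ∎

## EC.6. Proof of Theorem 3

Take one station with $\mu_1=1$ and $K=K_1=6m$. *High* and *low* customers each arrive at rate 1, with reservation prices $1$ and $3/4$. These are also the two available prices. The first $m$ places are empty exactly when the queue length $x$ is at most $5m$.

**A formula for the gain.** Fix a policy. Pass to a sequence of horizons along which its gain is attained and all expected state-action frequencies converge. Let $p(x)$ be the frequency of state $x$. For $x<K$, let $\ell(x)$ be the frequency of state $x$ together with the low price.

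Counting level crossings gives $p(x+1)=p(x)+\ell(x)$. Hence

$$
\sum_x\ell(x)=p(K)-p(0),\qquad(K+1)p(K)=1+\sum_x(x+1)\ell(x).
$$

The gain is $1-p(K)+\frac12\sum_x\ell(x)$, which therefore equals

$$
1-\frac1{2(K+1)}-\frac C2,\qquad\text{where } C=p(0)+\sum_x\frac{x+1}{K+1}\,\ell(x). \tag{10}
$$

We interpret $C$ as a cost rate. A service ring in an empty system costs 1, and admitting a low customer in state $x$ costs $(x+1)/(K+1)$.

Consider quoting the low price exactly when $x<\lceil\log_2m\rceil$. This gives $p(K)=O(1/m)$ and $p(0)\le p(K)/m$, so $C=O(m^{-2}\log m)$. Since $g^*\le1$, it remains to show that $C=\Omega(1/m)$ for every $m$-local policy.

**Local policies.** We may assume $C\le1/(100m)$. Then $\sum_{x\ge m}\ell(x)\le6C$. Since $p(K)\ge1/(7m)$, we get $p(x)\ge0.08/m$ for all $x\ge m$. So the queue lies in $[2m,3m]$ with frequency at least $0.08$.

Condition on any history ending in that interval, and consider the next $m^2$ time units. Let $H(u)$ count high arrivals and $S(u)$ count service rings in the first $u$ of them. Let $Y$ be the number of low customers that the policy would admit in this period if the first $m$ places stayed empty. By locality, $(H,Y)$ is independent of $S$. Define

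$$
E=\Big\{\sup_{u\le m^2}|H(u)-u|\le\tfrac m4\Big\},\qquad G_b=\Big\{\sup_{u\le m^2}\big|S(u)-u-\tfrac{bu}{m}\big|\le\tfrac m4\Big\}.
$$

By the functional central limit theorem, $E$, $G_0$ and $G_6$ each have probability at least an absolute constant $p_0>0$ for large $m$. There are two cases.

- On $E\cap\{Y\ge m\}\cap G_0$, the queue stays in $[1.5m,4.5m]$ until the $m$th low admission. The observed places stay empty until then, so these admissions do occur. They cost at least $m/6$.
- On $E\cap\{Y<m\}\cap G_6$, the queue never exceeds $4.5m$, so the observed places again stay empty. At least $6m-m/2-3m-m=1.5m$ rings find the system empty.

The conditional expected cost of the period is therefore at least $p_0^2m/6$. Averaging over starting times gives $C\ge0.08\,p_0^2/(6m)$, and (10) completes the proof. ∎

## EC.7. Proof of Theorem 4

Take $\delta=1/\lceil7/\varepsilon\rceil$. The model is unichain, because the empty state is reachable from every state under every policy. A finite unichain MDP with average-cost constraints is solved by its linear program in state-action frequencies, and it has an optimal randomized stationary policy (Puterman 1994, Section 8.9).

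Fix such a policy, with gain $g=g^*(Q)$ and admission rate $\theta^\circ>0$. By Little's law, its mean sojourn time is at most $Q/\theta^\circ$.

### EC.7.1. The Case $Q<48T$

Put $n_0=48T/\delta$. Simulate the optimal policy from its stationary law just after an admission. Feed its next $n_0$ admissions to the empty real line, using the same clocks. Then close until the real line empties, and repeat independently.

By Lemma 1, all these customers are admitted, and their sojourns are no longer than in the simulation. A round therefore has:

- mean revenue $n_0g/\theta^\circ$;
- mean total sojourn time at most $n_0Q/\theta^\circ$;
- mean length between $n_0/\theta^\circ$ and $(n_0+Q)/\theta^\circ$.

So the congestion is at most $Q$ and the gain is at least $g/(1+\delta)$.

This policy never has more than $n_0$ customers in the line. It thus suffices to solve the linear program on the at most $(J+1)^{n_0}$ such states, with closing forced when $n_0$ customers are present.

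### EC.7.2. The Case $Q\ge48T$

Put $f(k)=\mathbb ED(k,J)$, $\delta'=\delta/8$ and $Q'=Q-6\sigma$. Then $Q'\ge(1-\delta')Q$.

**A necessary condition.** Start the optimal policy from its stationary law just after an admission. The $k$th subsequent customer leaves at mean time at most $(k+Q)/\theta^\circ$. By Lemma 1(a), that customer leaves no earlier than the $k$th customer of a saturated line started empty. Hence

$$
\theta^\circ f(k)\le Q+k\qquad(k\ge1). \tag{11}
$$

**A sufficient condition.** We claim that $\pi_\theta$, with closing retained, has congestion at most $Q$ whenever

$$
\theta\le\mu^*\quad\text{and}\quad\theta f(k)\le Q'+k\ \text{ for all }k\ge1. \tag{12}
$$

Since $3\sigma/L\ge\delta$, (8) gives $A[u,t]\le(1-\delta)d+5\sigma$. By (3), the number of customers present during $[\tau_i,\tau_{i+1})$ is at most

$$
Y_i=\max_{0\le d\le i}\big[(1-\delta)d+5\sigma-S_J(\tau_{i-d},\tau_i)\big].
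$$

Suppose $Y_i>Q'+5\sigma+1+z$ with $z\ge0$. Then some $d\ge 1$ satisfies $S_J(\tau_{i-d},\tau_i)<k$, where

$$
k=\lceil(1-\delta)d-Q'-1-z\rceil\ge1 .
$$

By (12), $\theta f(k)\le d-(\delta d+z)$. Lemma 3(c) now gives

$$
\mathbb P(Y_i>Q'+5\sigma+1+z)\le\sum_{d\ge1}e^{-(\delta d+z)^2/(4d)}\le5\delta^{-2}e^{-\delta z/2}.
$$

Integrating over $z$,

$$
\mathbb EY_i\le Q'+5\sigma+1+\frac2\delta\Big(1+\ln\frac5{\delta^2}\Big)\le Q .
$$

The length $\tau_{i+1}-\tau_i$ is independent of $(Y_i,\tau_i)$. So the expected total customer time up to $t$ is at most $\theta^{-1}\sum_i\mathbb E[Y_i;\tau_i\le t]$. The $Y_i$ have uniformly exponential tails, so this sum is at most $Qt+o(t)$. The claim follows.

**The algorithm.** Choose $h=O(m)$ with $5\sqrt{\ln h/h}\le\delta'$. Put $\hat\mu=\mu^{(h)}/(1+\delta')$ and $b=J(3h+1)$.

Reduce every $K_j$ to $\min\{K_j,3h+1\}$. This leaves $\mu^{(h)}$ unchanged and can only increase $D(k,J)$. By Proposition 3, the reduced line has capacity at least $\hat\mu$. It also satisfies $N_J\ge N_1-b$. Applying (6) to it gives, for the original line,

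$$
f(k)\le(k+b)/\hat\mu\qquad(k\ge1). \tag{13}
$$

By Lemma 3, $D(k,J)/f(k)$ has variance bounded by an absolute constant. So polynomially many simulations of (5) yield, with probability at least $3/4$, estimates

$$
f(k)\le\hat f(k)\le(1+\delta')f(k)\qquad\text{for all }k\le b/\delta' .
$$

Set

$$
\bar\theta=\min\Big\{\frac{\hat\mu}{1+\delta'},\ \min_{k\le b/\delta'}\frac{Q'+k}{\hat f(k)}\Big\}.
$$

Every $\theta\le\bar\theta$ satisfies (12); for $k>b/\delta'$ this follows from (13). By (11) and $\theta^\circ\le\mu^*$, we have $\bar\theta\ge(1-\delta/4)\theta^\circ$. Also $\theta^\circ\ge\underline\theta$, because selling at $\bar a$ only to an empty line is feasible.

Run the grid search of Section 4 starting from $\bar\theta$. The selected policy has congestion at most $Q$. By Propositions 1 and 2, its gain is at least $(1-7\delta)g\ge(1-\varepsilon)g^*(Q)$. In both cases the running time is within the stated bound. ∎
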